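\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[numbers,square]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of Variance Reduction in Zeroth-Order Hard-Thresholding:\\
The Conflict between Gradient Error and Expansivity Is Intrinsic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order (ZO) hard-thresholding minimizes an average of $n$ functions on $\R^d$ under an $\ell_0$ constraint, using function values alone. Its guarantees require both the thresholding level and the number of random directions to exceed the true sparsity $k^*$ by powers of the condition number $\kappa$. Variance reduction has been proposed as a remedy. We show that these requirements come from the problem itself: finding a $k^*$-sparse minimizer is as hard as locating a support of size $\Theta(\kappa k^*)$. Three lower bounds follow in high dimension. First, every method whose iterates have $o(\kappa k^*)$ nonzero entries, or whose memory has $o(\kappa k^*\log(2d/\kappa k^*))$ bits, needs $e^{\Omega(k^*)}$ queries, even with exact gradients. Second, variance reduction cannot help: for $k^*\gtrsim\log(n\kappa)$ the optimal number of function queries is $\widetilde\Theta(n\kappa k^*)$, and at every variance level the better of plain sampling and full evaluation is optimal. Third, for $k^*\gtrsim\log d$ and $d$ polynomially large, a method that draws $o(\kappa k^*)$ fresh directions and records $S$ bits per step needs $\kappa k^*d^{1-o(1)}/S$ directions in total. One algorithm shows that all three thresholds are tight up to logarithmic factors.
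\end{abstract}

\section{Introduction}
A sparsity constraint is meant to make a high-dimensional problem as cheap, in storage and in data, as a low-dimensional one. We study how far this is possible for
\begin{equation}\label{eq:problem}
\min_{\theta\in\R^d}\ \F(\theta)=\frac1n\sum_{i=1}^nf_i(\theta)\quad\text{s.t.}\quad\|\theta\|_0\le k^*.
\end{equation}

The usual tool is iterative hard-thresholding, which follows each gradient step with the operator $\mathcal H_k$ that keeps the $k$ entries of largest magnitude. Because $\mathcal H_k$ is expansive, the analysis takes $k$ of order $\kappa^2k^*$, where $\kappa$ is the condition number \citep{jain}. Modified methods reach $k=O(\kappa k^*)$ \citep{liubarber,axiotis}. This level is optimal among thresholding operators for gradient descent \citep{liubarber}. Under a small-set expansion hypothesis, it is also essentially optimal for the output sparsity of polynomial-time algorithms \citep{lmw}.

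When only function values are available, as in black-box adversarial attacks, gradients are replaced by finite differences. Without further structure this costs a factor of $d$; see \citep{zhang26,wu26} for recent lower bounds. The factor can be avoided when the gradients are nearly sparse \citep{zoro,grace} or the solution is sparse \citep{liuyang}.

The SZOHT algorithm \citep{szoht} combines the two ideas. Its analysis meets a conflict: a larger $k$ makes $\mathcal H_k$ less expansive but lets in more estimation error, so the number $q$ of random directions must be large as well. Yuan, de Vazelhes, Gu and Xiong \citep{source} ask for a method whose convergence does not rely on $q$. They propose variance reduction, and report a query bound in which $n$ and $\kappa$ add rather than multiply. This raises a more basic question: which of the costs in $k$, $n$ and $q$ can be removed by any algorithm at all?

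We answer it with one construction. We hide the true support inside a decoy support that is about $\kappa$ times larger. The objective discloses nothing about the true support until a single query covers a constant fraction of the decoy. The effective sparsity of the problem is therefore $\kappa k^*$. Our contributions fall into three parts.
\begin{enumerate}
\item Expansivity. Sparsity and memory of order $\kappa k^*$ are necessary for every randomized algorithm that makes fewer than exponentially many queries (Theorem~\ref{thm:memory}). The bound is unconditional. It holds even though the unconstrained minimizer is $k^*$-sparse and dense gradient descent finds it quickly.
\item Variance reduction. We determine the ZO query complexity of (\ref{eq:problem}) in high dimension, up to logarithms, at every variance level (Theorem~\ref{thm:vr} and Corollary~\ref{cor:tight}). The product $n\kappa k^*$ cannot be replaced by a sum.
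\item Random directions. For methods that draw fresh directions and record little about them, a restriction $q\gtrsim\kappa k^*$ is necessary to avoid polynomial dependence on $d$ (Theorem~\ref{thm:q}). Up to a logarithm it is also sufficient.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm and $\one_A$ for the indicator vector of $A\subseteq[d]$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

\begin{assumption}[Strong convexity and sparsity]\label{as:1}
$\F$ is $\rho^-$-strongly convex, and its minimizer $\theta^*$ over $\R^d$ satisfies $\|\theta^*\|_0\le k^*$.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:2}
Each $f_i$ is convex and has a $\rho^+$-Lipschitz gradient.
\end{assumption}

Put $\kappa=\rho^+/\rho^-$, and let $\sigma^2$ be a bound on the variance $\frac1n\sum_i\|\nabla f_i(\theta^*)\|^2$. These assumptions imply the restricted strong convexity and smoothness used in \citep{szoht,source}, at every sparsity level. Our lower bounds therefore apply to the classes considered there.

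An algorithm \emph{succeeds} on an instance if its output satisfies $\|\hat\theta-\theta^*\|\le\|\theta^*\|/4$. It \emph{solves} a class if it succeeds with probability at least $2/3$ on each instance. It may know all parameters, including $\|\theta^*\|$, and it may use a random seed and unlimited computation. Resource limits are understood to hold on every run. A \emph{local query} at $(i,\theta)$ returns any information determined by $f_i$ on an arbitrarily small neighborhood of $\theta$, such as the exact value and gradient.

\subsection{ZO Estimate}
The estimator of \citep{szoht,source} with full-support directions is
\begin{equation}\label{eq:zo}
\hat\nabla f(\theta)=\frac d{q\mu}\sum_{j=1}^q\big(f(\theta+\mu u_j)-f(\theta)\big)u_j,
\end{equation}
where the $u_j$ are independent and uniform on the unit sphere. To cover every way of using such differences, we define a \emph{$(q,S)$-method}. It works in rounds and keeps a record, initially empty.
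\begin{itemize}
\item In each round it receives a fresh standard Gaussian matrix $U\in\R^{q\times d}$. The normalized rows are the directions in (\ref{eq:zo}).
\item It may request exact differences $\F(\theta+U^\top a)-\F(\theta)$, for adaptively chosen $\theta\in\R^d$ and $a\in\R^q$. Both endpoints count as queries.
\item It then appends $S$ bits to the record. Only the record and the seed, which is independent of the directions, pass to the next round.
\end{itemize}
Storing a new $k$-sparse iterate with $W$-bit entries takes $S=O(k(W+\log d))$ bits.

\subsection{Revisit of SZOHT and VR-SZHT}
The methods SZOHT \citep{szoht}, $p$M-SZHT and VR-SZHT \citep{source} all iterate $\theta\leftarrow\mathcal H_k(\theta-\eta\hat g)$. The last two correct the estimate (\ref{eq:zo}) with stored estimates, in the manner of SAGA and SVRG \citep{svrg}. The bound reported for VR-SZHT is $O([n+\kappa^3/(\kappa^2+1)]\log(1/\varepsilon))$ queries. It treats $q$ as a constant and holds up to a system error that depends on the $\nabla f_i(\theta^*)$.

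The appendix of \citep{source} requires $\alpha^2>4(48\varepsilon_{\mathcal I}\alpha\kappa+1)(\alpha-1)$, where $\alpha=1+2\sqrt{k^*/(k-k^*)}$. For the estimator (\ref{eq:zo}) one has $\varepsilon_{\mathcal I}\ge k/q$. This requirement thus implies $q\gtrsim\kappa\sqrt{kk^*}$, so a restriction on $q$ is still present.

\section{General Analysis with a Decoy Support}\label{sec:decoy}
Fix an integer $K\le d$ with $8k^*\le K\le\kappa k^*/50$, and put $L=48K/k^*$. A pair $(b,B)$ is \emph{admissible} if
\[
B\subseteq[d],\quad|B|=K,\quad b\in[0,2]^d,\quad\|b\|_1\le2K,\quad b_j\ge1\text{ for all }j\in B.
\]
Let $\mathcal L(\theta)=\{j:L\theta_j\ge9/8\}$. We say that $\theta$ \emph{locates} $B$ if
\[
|\mathcal L(\theta)|\le384K\quad\text{and}\quad|\mathcal L(\theta)\cap B|\ge K/32.
\]

\begin{theorem}\label{thm:decoy}
There is a function $h$, depending only on $d$ and $L$, with the following property. For every admissible $(b,B)$ and every $A\subseteq B$ of size $k^*$, there is a $1$-strongly convex, $\kappa$-smooth function $\F_{b,A}$ with minimizer $\frac12\one_A$. If $A$ is a uniformly random $k^*$-subset of $B$, then every algorithm that makes at most $N$ local queries satisfies
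\begin{equation}\label{eq:decoy}
\PP(\text{success on }\F_{b,A})\le\PP\big(\text{its run on }h-\ip b\cdot\text{ queries a point locating }B\big)+(N+1)e^{-k^*/512}.
\end{equation}
The same holds for finite sums whose components are obtained, on both sides, by adding fixed linear functions with sum zero.
\end{theorem}

\begin{remark}
Making a hard function agree with a simple one wherever an algorithm is likely to look is a classical device \citep{nemirovski,fmv}. The new point is the exchange that it achieves here: a factor $\kappa$ in conditioning buys a factor $\kappa$ in sparsity, while the minimizer stays exactly $k^*$-sparse.
\end{remark}

\textbf{Conflict analysis through the decoy.} The gradient of $\F_{b,A}$ at the origin is $-b$, which does not distinguish $A$ from the rest of $B$. To learn more, an algorithm must move along $\Omega(K)$ coordinates of $B$ at once, and along only $O(K)$ coordinates in all. It must be able to \emph{represent} such a point, which restricts $k$. It must also \emph{find} such a point from linear measurements of $b$, which restricts $q$ and the number of queries. The two sides of the conflict thus have a common cause.

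\section{Limits of ZO Hard-Thresholding}
We now apply Theorem~\ref{thm:decoy} to each resource in turn. All proofs are in the appendices.

\subsection{Thresholding Level and Memory}
Say that an algorithm has \emph{$(k,S)$-simple queries} if its $t$-th query point always has the form $v+z$, with $\|z\|_0\le k$ and $v\in\mathcal V_t$. Here $\mathcal V_t$ is a set of at most $2^S$ vectors that may depend on the seed but not on the objective.

\begin{theorem}\label{thm:memory}
Let $K_0=\min\{\kappa k^*,d\}$, and suppose $k^*\ge C$ and $K_0\ge Ck^*$. If
\[
k\le cK_0\quad\text{and}\quad S\le cK_0\log(2d/K_0),
\]
then every algorithm with $(k,S)$-simple queries that solves the class given by Assumptions~\ref{as:1} and~\ref{as:2} makes at least $e^{k^*/1000}$ local queries. This holds already for $n=1$.
\end{theorem}

\begin{remark}[Scope]
Taking $v$ to be the random perturbation covers SZOHT, $p$M-SZHT and VR-SZHT, with any $q$, any step sizes, exact arithmetic and dense gradient tables. Taking $k=0$ covers all algorithms with $S$ bits of memory in the model of \citep{ws,mssv}, where each query is computed from the memory state. The tradeoffs in \citep{mssv,mns} concern dense problems and memory above $d$. Here the answer in the hard instances fits in $k^*\lceil\log_2d\rceil$ bits, but finding it takes about $\kappa$ times as much memory.
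\end{remark}

\subsection{Variance Reduction}
Here the algorithm is unrestricted. It chooses $(i,\theta)$ adaptively and receives the exact value $f_i(\theta)$.

\begin{theorem}\label{thm:vr}
Let $k^*,\kappa\ge C$ and $d\ge\kappa k^*$. Let $n\ge1$, $\sigma\ge0$ and $\varepsilon>0$. Every algorithm that solves the instances satisfying Assumptions~\ref{as:1} and~\ref{as:2} with variance at most $\sigma^2$ and $\|\theta^*\|=4\varepsilon$ needs at least
\[
\min\Big\{c\,n\kappa k^*,\ \ c\,k^*\Big(\kappa+\frac{\sigma^2}{(\rho^-\varepsilon)^2}\Big),\ \ e^{k^*/1000}\Big\}
\]
function values.
\end{theorem}

\begin{remark}[Why stored gradients do not help]
The first term is the cost of evaluating $\F$ in full at every step. The second is the cost of sampling one component with no correction. SVRG with coordinatewise differences does obtain the additive bound $O(d(n+\kappa)\log(1/\varepsilon))$, but it pays the factor $d$. That factor cannot be replaced by $k^*$, because a useful snapshot of the gradient has $\Theta(\kappa k^*)$ entries and already costs $\Omega(n\kappa k^*)$ values.
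\end{remark}

\subsection{Number of Random Directions}
\begin{theorem}\label{thm:q}
For each $\delta\in(0,1)$ there is $C=C(\delta)$ such that the following holds. Let $\kappa\ge400$, $k^*\ge C\log d$ and $K=\lfloor\kappa k^*/50\rfloor$. Suppose
\[
1\le q\le K\le S\quad\text{and}\quad K^8S\le d^{1-\delta}.
\]
If a $(q,S)$-method with $T$ rounds and at most $e^{k^*/1000}$ queries solves the class given by Assumptions~\ref{as:1} and~\ref{as:2} with $n=1$, then
\[
qT\ge\frac{Kd}{CS}\exp\Big(-C\sqrt{\frac{q\log d}K}\Big).
\]
\end{theorem}

\begin{remark}[Dependence on $q$]
The exponential factor is $d^{-o(1)}$, and it is bounded below by a constant when $q\le K/\log d$. If $S=\widetilde O(\kappa k^*)$, the method therefore uses $d^{1-o(1)}$ directions, about as many as a dense gradient requires. The theorem does not restrict methods that keep rewriting dense tables or that regenerate old directions from a seed. It does apply to VR-SZHT in finite precision whenever one outer iteration draws at most $K$ directions, since only the sparse iterate survives an outer iteration.
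\end{remark}

\begin{remark}[Exact values]
The closest earlier result is the bound of order $k^*d/S$ of Steinhardt and Duchi \citep{sd} for sparse regression with noise; see also \citep{braverman,garg}. Lower bounds with little or no noise are known for dense regression \citep{ssv,openai}. Our observations have no noise, and $K+1$ of them almost surely determine a $K$-sparse vector. The proof must show that the undiscovered coordinates act as noise for every $q\le K$.
\end{remark}

\section{MD-SZHT Algorithm}
Algorithm~\ref{alg} is a mirror descent form of stochastic ZO hard-thresholding. Its purpose is to certify that the lower bounds are tight, and its ingredients are known. They are ZO mirror descent \citep{duchi}, restarts by hard-thresholding \citep{jkt}, Maurey's sparsification of the iterates \citep{acharya}, and regeneration of directions from a seed \citep{mezo}.

\begin{algorithm}[ht]
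\caption{One run of MD-SZHT}\label{alg}
\begin{algorithmic}[1]
\Require A $k^*$-sparse center $\theta^{(0)}$, a radius $R$, a partition of $[d]$ into $n_b$ blocks, and $m,k',\eta,\mu,\tau$.
\State Set $r=\sqrt{2k^*}R$ and $\beta=\sqrt d\,\E|u_1|$, for $u$ uniform on the unit sphere.
\State Let $w_1$ be the uniform distribution on the $2d$ vectors $\pm re_j$.
\For{$t=1,\dots,m$}
\State Let $\theta^{(t)}$ be $\theta^{(0)}$ plus the average of $k'$ independent samples from $w_t$.
\State Take $f=\F$ (full mode) or $f=f_i$ with $i$ uniform (sampling mode).
\For{each block}
\State Draw $u$, and round $\sqrt d\,(f(\theta^{(t)}+\mu u)-f(\theta^{(t)}))/\mu$ to the nearest multiple $a$ of $\tau$.
\State Set $\hat g^{(t)}_j=a\,\mathrm{sign}(u_j)/\beta$ for all $j$ in the block.
\EndFor
\State Set $w_{t+1}(v)\propto w_t(v)\exp(-\eta\ip{\hat g^{(t)}}v)$.
\EndFor
\State \Return $\mathcal H_{k^*}(\theta^{(t)})$ for a uniform $t\in[m]$.
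\end{algorithmic}
\end{algorithm}

\textbf{Convergence Analysis}: Given $R_0\ge\|\theta^*\|$ and $\varepsilon<R_0$, start from the center $0$ with $R=R_0$ and perform $J=\lceil\log_2(R_0/\varepsilon)\rceil$ stages. A stage makes $O(\log2J)$ independent runs. It takes as the new center an output that is within $R/3$ of more than half of the outputs, if there is one. It then halves $R$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:1} and~\ref{as:2}, the parameters can be chosen with
\[
k'=O(\kappa k^*),\qquad m=O\Big(k^*\Big(\kappa+\frac{\sigma^2}{(\rho^-R)^2}\Big)\log(2d)\log(2n_b)\Big),
\]
so that the last center is within $\varepsilon$ of $\theta^*$ with probability at least $2/3$. In full mode, $\sigma$ is replaced by $0$.
\end{theorem}

\begin{corollary}\label{cor:tight}
\begin{enumerate}
\item[(a)] Iterates with $O(\kappa k^*)$ nonzero entries suffice to solve the class with $O(n\kappa k^*\log2d)$ values. Between differences, $O(\kappa k^*\log(2d)\log(2\kappa d))$ bits of memory and the seed suffice.
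\item[(b)] Let $\kappa\ge C$, $d\ge\kappa k^*$, $k^*\ge C\log(n\kappa)$ and $R_0\ge4\varepsilon$. Up to factors polynomial in $\log d$ and $\log(R_0/\varepsilon)$, the optimal number of function values for reaching distance $\varepsilon$ is
\[
k^*\min\Big\{n\kappa,\ \kappa+\frac{\sigma^2}{(\rho^-\varepsilon)^2}\Big\}.
\]
\item[(c)] For $C\log(2\kappa d)\le S\le d$, a $(1,S)$-method solves the class with $O(\kappa k^*(d/S)\log^2(2d))$ directions. For $q\ge C\kappa k^*\log(2d)$ and $S\ge Ck^*\log(2\kappa d)$, a $(q,S)$-method solves it in $O(1)$ rounds.
\end{enumerate}
\end{corollary}

\section{Conclusion}
The quantity $\kappa k^*$ governs the thresholding level, the memory, the number of fresh directions and the number of queries per component in sparse ZO optimization. Variance reduction cannot lower any of these thresholds. Two questions remain. We do not know whether Theorem~\ref{thm:q} holds without the condition $K^8S\le d^{1-\delta}$, or for directions with small random supports. Our upper bounds use global smoothness and convexity, so the complexity under the restricted assumptions alone may be larger.

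\begin{thebibliography}{99}\small
\bibitem{acharya} J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. ICML, 2019.
\bibitem{acd} E. Arias-Castro, E. Cand\`es, M. Davenport. On the fundamental limits of adaptive sensing. IEEE Trans. Inf. Theory, 2013.
\bibitem{axiotis} K. Axiotis, M. Sviridenko. Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. ICML, 2022.
\bibitem{braverman} M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
\bibitem{zoro} H. Cai, D. McKenzie, W. Yin, Z. Zhang. Zeroth-order regularized optimization (ZORO). arXiv:2003.13001.
\bibitem{szoht} W. de Vazelhes, H. Zhang, H. Wu, X.-T. Yuan, B. Gu. Zeroth-order hard-thresholding: gradient error vs. expansivity. NeurIPS, 2022.
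\bibitem{duchi} J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Trans. Inf. Theory, 2015.
\bibitem{fmv} U. Feige, V. Mirrokni, J. Vondr\'ak. Maximizing non-monotone submodular functions. SIAM J. Comput., 2011.
\bibitem{garg} S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
\bibitem{goos} M. G\"o\"os, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. SIAM J. Comput., 2016.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
\bibitem{jain} P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. NeurIPS, 2014.
\bibitem{jayram} T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.
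\bibitem{svrg} R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
\bibitem{jkt} A. Juditsky, A. Kulunchakov, H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. Information and Inference, 2023.
\bibitem{lmw} H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.
\bibitem{liubarber} H. Liu, R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. Information and Inference, 2020.
\bibitem{liuyang} H. Liu, Y. Yang. A dimension-insensitive algorithm for stochastic zeroth-order optimization. arXiv:2104.11283.
\bibitem{mezo} S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.
\bibitem{mssv} A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
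\bibitem{mns} M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827.
\bibitem{nemirovski} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.
\bibitem{odonnell} R. O'Donnell. Analysis of Boolean Functions. Cambridge University Press, 2014.
\bibitem{openai} OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.
\bibitem{grace} R. Qiu, H. Tong. Gradient compressed sensing. ICML, 2024.
\bibitem{rio} E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab., 2009.
\bibitem{ssv} V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
\bibitem{sd} J. Steinhardt, J. Duchi. Minimax rates for memory-bounded sparse linear regression. COLT, 2015.
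\bibitem{ws} B. Woodworth, N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. COLT, 2019.
\bibitem{wu26} W. Wu et al. Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728.
\bibitem{source} X. Yuan, W. de Vazelhes, B. Gu, H. Xiong. New insight of variance reduce in zero-order hard-thresholding: mitigating gradient error and expansivity contradictions. ICLR, 2024; arXiv:2605.18035.
\bibitem{zhang26} H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.
\end{thebibliography}

\appendix
\section{Addition for Section 2}
We use two facts about random subsets. The first is Hoeffding's inequality for sampling without replacement \citep{hoeffding}. If $A$ is a uniform $k^*$-subset of $B$, then for every set $\mathcal L$ and every $u>0$,
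\begin{equation}\label{eq:hoef}
\PP\Big(\frac{|\mathcal L\cap A|}{k^*}\ge\frac{|\mathcal L\cap B|}{|B|}+u\Big)\le e^{-2k^*u^2}.
\end{equation}
For the second, let $B$ be a uniform $K$-subset of $[d']$, where $d'\ge10^5K$, and let $|\mathcal L|\le385K$. A union bound with $j=\lceil K/64\rceil$ gives
\begin{equation}\label{eq:count}
\PP(|\mathcal L\cap B|\ge K/64)\le\binom Kj\Big(\frac{385K}{d'}\Big)^j\le\Big(\frac{10^5K}{d'}\Big)^{K/64}.
\end{equation}
In particular, (\ref{eq:count}) bounds the probability that a fixed point locates $B$.

Each lower bound draws the instance from a prior, so we may fix the algorithm's seed.

\section{Proof of Section 3}
\begin{proof}[Proof of Theorem~\ref{thm:decoy}]
Put $\theta^*=\frac12\one_A$ and $g^*=b-\theta^*\in[0,2]^d$. Let $\one$ be the all-ones vector, and let $w=\theta^*-(g^*+\one)/L$. On the box $[0,2]^d$ define
\[
\Phi_0(g)=\frac{\|g\|^2}{2L}+\frac{\ip\one g}L,\qquad\Phi(g)=\Phi_0(g)+\big(\ip wg-k^*/8\big)_+,
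\]
and let both be $+\infty$ elsewhere. With $\Phi_0^*$ and $\Phi^*$ the convex conjugates, set
\[
h(\theta)=\tfrac12\|\theta\|^2+\Phi_0^*(\theta),\qquad\F_{b,A}(\theta)=\tfrac12\|\theta\|^2+\Phi^*(\theta)-\ip b\theta.
\]

\emph{Regularity.} Since $\Phi$ is $1/L$-strongly convex, $\Phi^*$ is convex and $L$-smooth. Hence $\F_{b,A}$ is $1$-strongly convex and $(L+1)$-smooth. We have $L+1\le\kappa$, because $L\le0.96\kappa$ and $\kappa\ge400$.

\emph{The minimizer.} We have $\ip{\theta^*}{g^*}\ge k^*/4$ and $\ip{g^*+\one}{g^*}\le3\|b\|_1\le6K$. So $\ip w{g^*}\ge k^*/8$, and $w$ is a subgradient of the hinge term at $g^*$. Thus $\theta^*=(g^*+\one)/L+w\in\partial\Phi(g^*)$. It follows that $\nabla\Phi^*(\theta^*)=g^*$ and $\nabla\F_{b,A}(\theta^*)=\theta^*+g^*-b=0$.

\emph{A query that does not locate $B$.} The maximizer in the definition of $\Phi_0^*(\theta)$ is the vector $g=g(\theta)$ obtained by clipping each $L\theta_j-1$ to $[0,2]$. In particular $\mathcal L(\theta)=\{j:g_j\ge1/8\}$. If $\ip wg<k^*/8$, then
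\[
\Phi_0^*(\theta)\ge\Phi^*(\theta)\ge\ip g\theta-\Phi(g)=\Phi_0^*(\theta).
\]
The condition is open in $\theta$, so $\F_{b,A}=h-\ip b\cdot$ near $\theta$. Otherwise,
\[
\frac{k^*}8\le\ip wg\le\frac12\sum_{j\in A}g_j-\frac{\|g\|_1}L.
\]
This has two consequences. First, $\|g\|_1\le Lk^*=48K$, so $|\mathcal L(\theta)|\le384K$. Second, $k^*/4\le\sum_{j\in A}g_j\le k^*/8+2|\mathcal L(\theta)\cap A|$, so $|\mathcal L(\theta)\cap A|\ge k^*/16$. If $\theta$ does not locate $B$, the first consequence forces $|\mathcal L(\theta)\cap B|<K/32$. By (\ref{eq:hoef}), the second then has probability at most $e^{-k^*/512}$.

\emph{A fixed output.} Given $\hat\theta$, let $\hat A=\{j:\hat\theta_j\ge1/4\}$. Success means $\|\hat\theta-\theta^*\|^2\le k^*/64$, which implies $|A\triangle\hat A|\le k^*/4$. Then $|\hat A|\le5k^*/4\le5K/32$ and $|\hat A\cap A|\ge3k^*/4$. By (\ref{eq:hoef}) this has probability at most $e^{-k^*/2}$.

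\emph{Coupling.} Fix all randomness except $A$, and consider the run on $h-\ip b\cdot$, which does not depend on $A$. Suppose none of its queries locates $B$. Except with probability $Ne^{-k^*/512}$, the two functions agree near all these queries. The two runs then coincide, and the previous paragraph applies to their common output. Adding the same linear functions on both sides changes nothing in this argument.
\end{proof}

\section{Proofs for Memory and Variance Reduction}
\subsection{Proof of Theorem~\ref{thm:memory}}
\begin{proof}
Take $K=\lfloor10^{-6}K_0\rfloor$, let $B$ be a uniform $K$-subset of $[d]$, and put $b=\one_B$. For suitable constants, $K\ge8k^*$ and $k\le K/64$.

The sets $\mathcal L(v+z)$ and $\mathcal L(v)$ differ in at most $k$ elements. So if $v+z$ locates $B$, then $|\mathcal L(v)|\le385K$ and $|\mathcal L(v)\cap B|\ge K/64$. With the seed fixed, at most $N2^S$ vectors $v$ can occur, and their list does not depend on $B$. By (\ref{eq:count}), for small $c$, some query locates $B$ with probability at most
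\[
N2^S\Big(\frac{K_0}{10d}\Big)^{K/64}\le N\Big(\frac{K_0}{10d}\Big)^{K/128}\le Ne^{-k^*/512}.
\]
Now (\ref{eq:decoy}) gives $2/3\le(2N+1)e^{-k^*/512}$. For large $k^*$ this implies $N\ge e^{k^*/1000}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vr}}
We first need a pointwise form of the fact that adaptivity does little for noisy linear measurements \citep{acd}.

\begin{lemma}\label{lem:sensing}
Let $y_t=\ip{w_t}x+\tau\zeta_t$ for $t\le N$. Assume that $w_t$ is a function of $y_1,\dots,y_{t-1}$ with $\|w_t\|\le1$, and that the $\zeta_t$ are independent standard normals. Let $p_x$ be the density of $y$. There is a probability density $\bar p$ such that $p_x\le\exp(\sqrt{KN}/\tau)\,\bar p$ whenever $\|x\|^2\le K$.
\end{lemma}
\begin{proof}
Let $\bar p$ be the average of $p_x$ over $x\sim\mathcal N(0,\alpha^2I)$. The posterior given $y$ is Gaussian with precision $\alpha^{-2}I+\tau^{-2}\sum_tw_tw_t^\top$. By Bayes' rule, $p_x(y)/\bar p(y)$ is the ratio of posterior to prior density at $x$. It is at most
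\[
\det\Big(I+\frac{\alpha^2}{\tau^2}\sum_tw_tw_t^\top\Big)^{1/2}e^{\|x\|^2/(2\alpha^2)}\le\exp\Big(\frac{\alpha^2N}{2\tau^2}+\frac K{2\alpha^2}\Big).
\]
Take $\alpha^2=\tau\sqrt{K/N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vr}]
Rescale so that $\rho^-=1$ and $\varepsilon=\sqrt{k^*}/8$. Put $K=\lfloor10^{-6}\kappa k^*\rfloor$ and $d'=10^6K\le d$. Assuming $N<e^{k^*/1000}$, we must prove $N\ge c\min\{nK,K+\sigma^2\}$.

\emph{The instance.} Let $B$ be a uniform $K$-subset of $[d']$, and let $a=10^{-6}/2$. For $\tau>0$ define
\[
b^{(i)}=\one_B+a\one_{[d']}+\tau\xi^{(i)},\qquad b=\frac1n\sum_ib^{(i)},
\]
where the $\xi^{(i)}$ are independent standard Gaussian vectors on the first $d'$ coordinates. Let $\mathcal E$ be the event that
\[
\Big\|\frac\tau n\sum_i\xi^{(i)}\Big\|_\infty\le a\quad\text{and}\quad\frac1n\sum_i\|b^{(i)}-b\|^2\le2\tau^2d'\Big(1-\frac1n\Big).
\]
The two conditions are independent. The second has probability at least $1/2$ by Markov's inequality. The first has probability at least $e^{-K/128}$ if $\tau^2\le c_1n$, for a small absolute constant $c_1$.

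On $\mathcal E$ the pair $(b,B)$ is admissible. Condition on $\mathcal E$ and take $f_i=\F_{b,A}+\ip{b-b^{(i)}}\cdot$. Then $\nabla f_i(\theta^*)=b-b^{(i)}$, so the variance is at most $2\tau^2d'(1-1/n)$.

\emph{The decoy run.} Its components are $h-\ip{b^{(i)}}\cdot$. We first analyze it without conditioning on $\mathcal E$. Restrict each query point to the first $d'$ coordinates, and orthonormalize it against the earlier queries to the same component. The new information in the answer is $\ip{w_t}{\one_B}+\tau\zeta_t$. Here $\zeta_t$ is standard normal given $B$ and the past, by rotation invariance. If the query lies in the earlier span, take $w_t=0$ and supply a fresh $\zeta_t$.

Under $\bar p$ the query points are independent of $B$. Lemma~\ref{lem:sensing} and (\ref{eq:count}) therefore show that some query locates $B$ with probability at most $N\exp(\sqrt{KN}/\tau-K/32)$.

Suppose $N\le K\tau^2/128^2$. After conditioning on $\mathcal E$, this probability is at most $2Ne^{-K/64}$. By (\ref{eq:decoy}) the success probability is at most $(3N+1)e^{-k^*/512}<2/3$, a contradiction. Hence $N>K\tau^2/128^2$.

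\emph{Choice of $\tau$.} For $\sigma>0$, the choice $\tau^2=\min\{c_1n,\sigma^2/(2d')\}$ gives $N\ge c\min\{nK,\sigma^2\}$. The instance with one component and $\tau^2=c_1$, repeated $n$ times, has variance zero and gives $N\ge cK$. Together these prove the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:q}}
In this appendix constants may depend on $\delta$. The hypotheses let us assume that $d$ and $K$ are as large as we wish in terms of $\delta$, and that $K\ge\log d$. Put $\lambda=\sqrt{q\log d/K}$. For measures $P,Q$ write $D^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This is at most the total mass $\|P-Q\|$ of $|P-Q|$.

\subsection{The Prior and Three Lemmas}
Let $I_1,\dots,I_K$ be uniformly random distinct elements of $[d]$. Let $V_1,\dots,V_K$ be independent and uniform on $[1,2)$. Put
\[
B=\{I_1,\dots,I_K\},\qquad b=\sum_jV_je_{I_j},\qquad x=b/\sqrt K.
\]
The pair $(b,B)$ is admissible. In the run on $h-\ip b\cdot$, all answers in a round are determined by $U$ and $y=Ux$. Let $P_x$ be the law of $(U,y)$, and let $U_i$ be the $i$-th column of $U$.

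Round $V_j$ down to a multiple $\bar V_j$ of $d^{-6}$, and let $\bar x$ be the corresponding rounding of $x$. Then $\|x-\bar x\|\le d^{-6}$, and $\|\bar x\|$ takes at most $d^{13}$ values. The symbols $X_j=(I_j,\bar V_j)$ lie in an alphabet $\Sigma$ of size $d^7$. The tuple $X$ is uniform on a subset of $\Sigma^K$ of density at least $1/2$.

The first lemma is a version of the level inequalities of Boolean analysis \citep{odonnell}. For a function $\varphi$ of independent variables $U_i$, let $\E_i$ average over $U_i$, and put $\varphi^J=\prod_{i\in J}(\mathrm{Id}-\E_i)\prod_{i\notin J}\E_i\,\varphi$. Norms and inner products of functions refer to the product measure.

\begin{lemma}\label{lem:level}
Let $0\le\varphi\le1$ have mean $\pi>0$, and put $s=2+\log(1/\pi)$.
\begin{enumerate}
\item[(a)] For each $j\ge1$, $\sum_{|J|=j}\|\varphi^J\|_1^2\le e^2\pi^2(4s)^j$.
\item[(b)] If each $\psi(U_i)$ has sub-Gaussian norm at most $\chi$, then $\sum_i\ip{\varphi^{\{i\}}}{\psi(U_i)}^2\le C\pi^2\chi^2\log(1/\pi)$.
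\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $\beta_J=\|\varphi^J\|_1/\pi$ and $\psi_J=\beta_J(\mathrm{sign}\,\varphi^J)^J$, so that $|\psi_J|\le2^j\beta_J$. Martingale differences $\Delta_i$ satisfy $\|\sum\Delta_i\|_s^2\le(s-1)\sum\|\Delta_i\|_s^2$ for $s\ge2$ \citep{rio}. Group the sets $J$ by their largest element $i$, apply this inequality, condition on $U_i$, and induct on $j$. The result is $\|\sum_J\psi_J\|_s^2\le(4s)^j\sum_J\beta_J^2$. H\"older's inequality gives
\[
\pi\sum_J\beta_J^2=\Big\langle\varphi,\sum_J\psi_J\Big\rangle\le\pi^{1-1/s}\Big((4s)^j\sum_J\beta_J^2\Big)^{1/2}.
\]
Since $\pi^{-1/s}\le e$, part (a) follows.

(b) Put $a_i=\ip{\varphi^{\{i\}}}{\psi(U_i)}/\pi$. Under the density $\varphi/\pi\le1/\pi$, the sum $\sum_ia_i(\psi(U_i)-\E\psi(U_i))$ has mean $\|a\|^2$. Jensen's inequality gives $u\|a\|^2\le\log(1/\pi)+Cu^2\chi^2\|a\|^2$ for all $u>0$. Take $u=1/(2C\chi^2)$.
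\end{proof}

The second lemma replaces the missing noise by the randomness of the values $V_j$. For $w\in\R^d$ and $\nu\in[1/2,4]$, let $P^{w,\nu}$ be the law of $(U,y)$ when $y\mid U\sim\mathcal N(Uw,\nu I)$.

\begin{lemma}\label{lem:density}
Fix the positions $I_j$ and $\xi>0$. Let $\mathcal R$ be the event that
\[
|\det(U_{I_1},\dots,U_{I_q})|\ge K^{q/2}d^{-\xi K}\quad\text{and}\quad\|y-Uw\|^2\le\xi K\log d.
\]
On $\mathcal R$, the mixture $\E_VP_x$ has density at most $C^Kd^{2\xi K}$ with respect to $P^{w,\nu}$. Moreover, $P_x(\mathcal R^c)\le C^Kd^{-\xi K/16}$ whenever $\|x-w\|\le2$.
\end{lemma}
\begin{proof}
Given $U$ and $V_{q+1},\dots,V_K$, the vector $y$ is an affine image of a uniform point in a unit cube. On $\mathcal R$ its density is at most $d^{\xi K}$, while the Gaussian density is at least $C^{-q}d^{-\xi K}$. This proves the first claim.

The absolute determinant is distributed as a product of independent variables $\chi_1,\dots,\chi_q$, where $\chi_j^2$ is chi-squared with $j$ degrees of freedom. We have $\E\chi_j^{-1/2}\le Cj^{-1/4}$ and $K^q/q!\le e^K$. By Markov's inequality, the first condition fails with probability at most $C^Kd^{-\xi K/2}$. The second fails with probability at most $2^{q/2}d^{-\xi K/16}$, since $\E\exp(\|y-Uw\|^2/16)\le2^{q/2}$.
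\end{proof}

The third lemma is a chain rule in the spirit of \citep{jayram}.

\begin{lemma}\label{lem:chain}
Let $P,Q$ be laws of a finite sequence over a finite alphabet. Let $D_t^2$ be the value of $D^2$ between the conditional laws of the $t$-th term. Then $\mathrm{TV}(P,Q)\le5(\E_Q\sum_tD_t^2)^{1/2}$.
\end{lemma}
\begin{proof}
Let $Y_t$ be the square root of the $t$-th conditional likelihood ratio. Given the past, $\E_Q(1-Y_t)=D_t^2/2$ and $\E_Q(1-Y_t)^2\le D_t^2$. Put $\Psi(u)=(1-u)_+^2$. For $0\le u\le2$, Taylor's inequality gives $\E_Q\Psi(uY_t)\le\Psi(u)+5D_t^2$. The same bound holds for $u>2$, because then $\Psi(uY_t)\le4(1-Y_t)^2$. So $Y=\prod_tY_t$ satisfies $\E_Q\Psi(Y)\le5\E_Q\sum_tD_t^2$. Finally, $\mathrm{TV}(P,Q)=\E_Q(1-Y^2)_+\le2\E_Q(1-Y)_+$.
\end{proof}

\subsection{Analysis of One Round}
Fix the record before a round. The message $M=\phi(U,y)\in\{0,1\}^S$ is then a function of $(U,y)$. So are the query points of the round, of which there are at most $e^K$. The \emph{outcome} of the round is $\bot$ if one of these points locates $B$, and $M$ otherwise. Let $\widetilde P_x$ be its law.

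For a group of indices $G\subseteq[K]$, define the \emph{context} $\omega=((X_j)_{j\notin G},\|\bar x\|)$. The next lemma says that, given almost any context, a round reveals very little about the rest of $x$.

\begin{lemma}\label{lem:round}
There is $\epsilon_0=\epsilon_0(\delta)>0$ with the following property. Fix $\ell$, let $|G|=\ell$, and let $d$ and $K$ be large in terms of $\delta$ and $\ell$. Then there are distributions $Q_\omega$ on $\{0,1\}^S$ and a set of bad contexts, of prior probability at most $2d^{-\epsilon_0K}$, such that all other contexts satisfy
\[
\E\big[D^2(\widetilde P_x,Q_\omega)\mid\omega\big]\le\Gamma:=C\frac{qS}{Kd}e^{C\lambda}.
\]
Here $C\ge1$ depends only on $\delta$ and $\ell$.
\end{lemma}
\begin{proof}
Set
\[
\gamma=\delta/9,\quad t=6/\gamma,\quad\zeta=1/(40t^2),\quad\xi=\delta\zeta/40,\quad\epsilon_0=\gamma\xi/100,\quad\vartheta=16K^2Sd^{3\gamma-1}.
\]
The hypothesis $K^8S\le d^{1-\delta}$ gives
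\begin{equation}\label{eq:theta}
\vartheta\le d^{-\delta/2},\qquad\vartheta^{3/2}\le64S/(Kd).
\end{equation}

\emph{Step 1: removing $\bot$.} Under $P^{0,1}$ the query points are independent of $B$. By Lemma~\ref{lem:density} and (\ref{eq:count}), the prior probability of $\bot$ is at most
\[
C^Kd^{2\xi K}(10^5K/d)^{K/64}+C^Kd^{-\xi K/16}\le d^{-\xi K/20}.
\]
By Markov's inequality, $\PP(\bot\mid\omega)\le d^{-3}$ outside a set of contexts of probability $d^{-\epsilon_0K}$. If $\phi P_x$ denotes the law of $M$, then $D^2(\widetilde P_x,\phi P_x)\le2\widetilde P_x(\bot)$.

Let $x,x'$ be independent draws from the prior given $\omega$. It now suffices to prove that every set $\Omega$ of contexts with probability above $d^{-\epsilon_0K}$ contains a context with
\begin{equation}\label{eq:goal}
\E[D^2(\phi P_x,\phi P_{x'})\mid\omega]\le C\frac{qS}{Kd}e^{C\lambda}.
\end{equation}
Indeed, the contexts violating (\ref{eq:goal}) then have probability at most $d^{-\epsilon_0K}$. For the others we take $Q_\omega=\phi P_{x'}$ with a suitable $x'$. We prove (\ref{eq:goal}) on average over a distribution on $\Omega$.

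\emph{Step 2: a well-spread distribution on $\Omega$.} We use the density argument of \citep{goos}. Fixing the most likely value of $\|\bar x\|$ in $\Omega$ leaves a subset of $\Sigma^{K-\ell}$ of density at least $d^{-2\epsilon_0K}$. Consider its fibers, obtained by fixing the symbols on a set $O\subseteq[K]\setminus G$. Choose one that maximizes $d^{-\gamma|O|}$ times its density in $\Sigma^{K-\ell-|O|}$. Comparison with $O=\emptyset$ shows that $|O|\le\xi K/50$ and that this fiber has density at least $d^{-2\epsilon_0K}$.

Draw $\omega$ uniformly from the fiber, and then draw $x$ from the prior given $\omega$. Call this law $\mathbb M$. Let $W=\{I_j:j\in O\}$ be the fixed positions, and put $B'=B\setminus W$. The law $\mathbb M$ has three properties.
\begin{enumerate}
\item[(i)] Given $\omega$, the positions $I_j$ with $j\in G$ are uniform among the unused positions, and are independent of the values.
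\item[(ii)] $\mathbb M(J\subseteq B')\le(Kd^{\gamma-1})^{|J|}$ for every $J\subseteq[d]$. Indeed, by maximality, any $j$ further symbols of the context take prescribed values with probability at most $(d^\gamma/|\Sigma|)^j$. Sum over their rounded values, use (i) for indices in $G$, and sum over the at most $K^{|J|}$ assignments of $J$ to indices.
\item[(iii)] $\mathbb M$ has density at most $d^{2\epsilon_0K+7(\ell+|O|)}\le d^{\xi K}$ with respect to the following law: the positions indexed by $O$ are fixed, the others are independent and uniform on $[d]$, and all $K$ values are independent and uniform on $[1,2)$.
\end{enumerate}

The vector $w=\bar x_W$ and the number $\nu=\|\bar x\|^2-\|w\|^2\in[1/2,4]$ are constant under $\mathbb M$. Also $\|x-w\|\le2$. Put $P_0=P^{w,\nu}$, $Z=(U_W,y)$ and $z=y-Uw$. Under $P_0$, the columns outside $W$ are independent of each other and of $Z$.

\emph{Step 3: expansion.} For fixed $Z$, regard $\varphi_M=\one\{\phi=M\}$ as a function of the columns outside $W$. Define
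\[
\pi_M=\varphi_M^\emptyset,\qquad\beta_J=\|\varphi_M^J\|_1/\pi_M,\qquad s=2+\log(1/\pi_M).
\]
These are functions of $(Z,M)$. Since $P_0(s>2+S+u)\le e^{-u}$, we have $\E_0s^j\le(4S)^j$ for $1\le j\le K$. Lemma~\ref{lem:level}(a) gives
\begin{equation}\label{eq:beta}
\sum_{|J|=j}\beta_J^2\le e^2(4s)^j,\qquad\E_0\sum_{|J|=j}\beta_J^2\le e^2(16S)^j.
\end{equation}
We also have $\sum_M|\varphi_M^J|\le2^{|J|}$ at every point.

Averaging $\varphi_M$ over the columns outside $B$ gives $\sum_{J\subseteq B'}\varphi_M^J$. This identity holds at every point, so it can be integrated against the singular measure $P_x$. Under $P_x$ the columns outside $B$ are independent of $(U_B,y)$. Hence the law $\mathsf P_x$ of $(Z,M)$ is the sum over $J\subseteq B'$ of the signed measures
\[
\mathsf m_J(dZ,M)=\E_{P_x}\big[\varphi_M^J\,\one\{Z\in dZ\}\big].
\]
For $|J|\le\zeta K$, the law of $(Z,U_J)$ under $P_x$ has a density $\Lambda_J$ with respect to its law under $P_0$. Then $\mathsf m_J$ has density $\ip{\varphi_M^J}{\Lambda_J}/\pi_M$ with respect to the law $\mathsf P_0$ of $(Z,M)$ under $P_0$. Steps 4 to 6 prove that
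\begin{equation}\label{eq:expand}
\mathsf P_x=\Big(1+\sum_{i\in B'}a_i+r\Big)\mathsf P_0+\mathsf e,\qquad\E_{\mathbb M}\|\mathsf e\|\le Cd^{-3},\qquad\E_{\mathbb M}\E_0r^2\le C\vartheta^2,
\end{equation}
with $a_i$ defined in Step 6.

\emph{Step 4: $|J|>\zeta K$.} These terms have total mass at most $\E_{P_x}\Xi$, where
\[
\Xi=\sum_{J\subseteq B',\,|J|>\zeta K}\ \sum_M|\varphi_M^J|\le3^K.
\]
By Lemma~\ref{lem:density}, the event $\mathcal R^c$ contributes at most $C^Kd^{-\xi K/16}$. On $\mathcal R$, apply (iii), Lemma~\ref{lem:density}, Cauchy--Schwarz and (\ref{eq:beta}), in that order. The average contribution is at most
\[
C^Kd^{3\xi K}\sum_{\zeta K<j\le K}\Big(\frac Kd\Big)^j\E_0\sum_{|J|=j}\beta_J\le C^Kd^{3\xi K}\sum_{j>\zeta K}\vartheta^{j/2}\le C^Kd^{-7\xi K}.
\]
Both contributions are below $d^{-3}$, and we put these terms in $\mathsf e$.

\emph{Step 5: $2\le|J|\le\zeta K$.} Under $P_x$, each coordinate of $z$ equals $\tau g+\sqrt{\nu_J}g'$, with $g,g'$ independent standard normals and $g$ determined by $U_{W\cup J}$. Here
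\[
\tau^2=\|x_W-w\|^2+\|x_J\|^2\le5|J|/K,\qquad\nu_J=\|x_{B'\setminus J}\|^2\in[\nu-4|J|/K,\ \nu].
\]
That coordinate contributes to $\log\Lambda_J$ the amount
\[
\frac12\log\frac\nu{\nu_J}-\frac{g'^2}2+\frac{(\tau g+\sqrt{\nu_J}g')^2}{2\nu}\le\frac{C|J|}K+\tau^2g^2+\frac{\tau\sqrt{\nu_J}}\nu gg'.
\]
Multiply by $t$, exponentiate, and integrate first over $g'$ and then over $g$. Since $2t^2\tau^2\le1/4$ and $q\le K$, we obtain $\E_{P_x}\Lambda_J^t\le e^{Ct^2|J|}$. Thus $P_x(\Lambda_J>d^{\gamma|J|})\le d^{-5|J|}$.

Replace each $\Lambda_J$ by $\Lambda_J\one\{\Lambda_J\le d^{\gamma|J|}\}$. This costs total mass at most $\sum_J2^{|J|}d^{-5|J|}\le d^{-3}$. Let $r$ be the sum of the resulting densities, so that $|r|\le\sum_Jd^{\gamma|J|}\beta_J$. There are at most $K^j$ subsets of $B'$ of size $j$. By Cauchy--Schwarz, (ii) and (\ref{eq:beta}),
\[
(\E_{\mathbb M}\E_0r^2)^{1/2}\le\sum_{j\ge2}d^{\gamma j}\big(K^j(Kd^{\gamma-1})^je^2(16S)^j\big)^{1/2}=e\sum_{j\ge2}\vartheta^{j/2}\le C\vartheta.
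\]

\emph{Step 6: $|J|\le1$.} The Gaussian laws of $(Z,U_J)$ for $x$ and for $\bar x$ have relative entropy $O(qd^{-12})$. Replacing $x$ by $\bar x$ therefore costs mass $O(d^{-5})$ per term. After this replacement $\Lambda_\emptyset=1$. With $v=\bar x_i\le2/\sqrt K$, the ratio $\Lambda_{\{i\}}$ becomes $\bar\Lambda_v$, where
\[
\log\bar\Lambda_v=-\frac q2\log\Big(1-\frac{v^2}\nu\Big)+\frac{2v\ip z{U_i}-v^2\|U_i\|^2-v^2\|z\|^2/\nu}{2(\nu-v^2)}.
\]

Put $\alpha=\|z\|/\sqrt K$ and $g=\ip z{U_i}/\|z\|$. Let $\mathcal G$ be the event that $\|z\|^2\le C_1K$, $\|U_i\|^2\le C_1K$ and $|g|\le C_1\sqrt{\log d}$. For large $C_1$ it fails with probability at most $d^{-5}$ under both $P_0$ and $\bar\Lambda_vP_0$. For the latter measure, note that $z$ and $U_i$ keep their marginal laws and that $U_i\mid z\sim\mathcal N(vz/\nu,(1-v^2/\nu)I)$.

Since $\varphi_M^{\{i\}}$ has mean zero, replacing $\bar\Lambda_v$ by $\psi_v=(\bar\Lambda_v-1)\one_{\mathcal G}$ costs mass $O(d^{-5})$. Define $a_i(v)=\ip{\varphi_M^{\{i\}}}{\psi_v}/\pi_M$ and $a_i=a_i(\bar x_i)$. This completes the proof of (\ref{eq:expand}).

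On $\mathcal G$ we have
\[
|\log\bar\Lambda_v|\le C\big(q/K+\alpha+\alpha|g|+\|U_i\|/\sqrt K\big)\le C(1+\alpha\sqrt{\log d}).
\]
Hence $|\psi_v|\le e^{C\sqrt{\log d}}\le d^\gamma$, and $|a_i|\le d^\gamma\beta_{\{i\}}$. Using $|e^u-1|\le|u|e^{|u|}$, we also see that given $Z$ the sub-Gaussian norm of $\psi_v$ is at most
\[
\chi=C(\sqrt{q/K}+\alpha)e^{C\alpha\sqrt{\log d}}.
\]
Gaussian concentration gives $\E_0e^{u\|z\|}\le e^{2u\sqrt q+2u^2}$ for $u>0$. Together with $\E_0\alpha^4\le C(q/K)^2$ and $K\ge\log d$, this yields $\E_0\chi^2\le C(q/K)e^{C\lambda}$.

Next, $\E_0[\log(1/\pi_M)\mid Z]\le S$. So Lemma~\ref{lem:level}(b) gives $\E_0\sum_ia_i(v)^2\le C(qS/K)e^{C\lambda}$ for each $v$. By (i),
\begin{equation}\label{eq:first}
\E_{\mathbb M}\E_0\,a_{I_j}^2\le C\frac{qS}{Kd}e^{C\lambda}\qquad(j\in G).
\end{equation}

\emph{Step 7: conclusion.} Split the density in (\ref{eq:expand}) as $\Theta+Y$, where
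\[
\Theta=1+\sum_{j\notin G\cup O}a_{I_j},\qquad Y=\sum_{j\in G}a_{I_j}+r.
\]
The term $\Theta$ depends only on $(\omega,Z,M)$. Since $\mathsf P_x$ is nonnegative, $D^2(\mathsf P_x,(\Theta+Y)_+\mathsf P_0)\le\|\mathsf e\|$. The quantity $(\sqrt{(\Theta+Y)_+}-\sqrt{\Theta_+})^2$ is always at most $|Y|$, and it is at most $2Y^2$ when $\Theta\ge1/2$. Therefore
\begin{equation}\label{eq:hell}
D^2(\mathsf P_x,\Theta_+\mathsf P_0)\le2\|\mathsf e\|+4\E_0Y^2+2\E_0\big[|Y|\one\{\Theta<1/2\}\big].
\end{equation}

For fixed $(Z,M)$, properties (i) and (ii), the bound $|a_i|\le d^\gamma\beta_{\{i\}}$ and (\ref{eq:beta}) give
\[
\mathbb M(\Theta<1/2)\le4\E_{\mathbb M}(\Theta-1)^2\le C\frac{\vartheta s}S,\qquad\E_{\mathbb M}\Big[\sum_{j\in G}|a_{I_j}|\ \Big|\ \omega\Big]\le C\Big(\frac{\vartheta s}S\Big)^{1/2}.
\]
Multiply these two bounds, and treat $r$ by Cauchy--Schwarz. The last term of (\ref{eq:hell}) then has mean at most $C\vartheta^{3/2}$. By (\ref{eq:theta}), (\ref{eq:expand}) and (\ref{eq:first}), the left side of (\ref{eq:hell}) has mean at most $C\frac{qS}{Kd}e^{C\lambda}$.

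The measure $\Theta_+\mathsf P_0$ is the same for $x$ and $x'$. The triangle inequality and data processing now give (\ref{eq:goal}) on average over the fiber.
\end{proof}

\subsection{Analysis of All Rounds}
\begin{proof}[Proof of Theorem~\ref{thm:q}]
Take $\ell=\lceil1000/\epsilon_0\rceil$ and $\eta=\epsilon_0/1000$. Choose $\lfloor K/\ell\rfloor$ disjoint groups of $\ell$ indices. Suppose that $T\Gamma\le\eta^2/25$; in particular $T\le d$. We show that the method fails, which proves the theorem.

Run the method on $h-\ip b\cdot$. Stop before a round if the context of some group is bad for that round, and stop after an outcome $\bot$. Let $\Pi$ be the sequence of outcomes, and let $\PP$ be the law of $(x,\Pi)$.

\emph{Comparison for one group.} Fix a group $G$, and define a second law $\mathbb Q$ of $(x,\Pi)$. Draw $x$ from the prior. Generate $T$ messages successively from the distributions $Q_\omega$ of Lemma~\ref{lem:round}, defined arbitrarily at bad contexts. Then cut the sequence by the same stopping rule.

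Under $\mathbb Q$, the uncut messages are independent of $x$ given $\omega$. A round is played only if $\omega$ is not bad for it. So each round contributes at most $\Gamma$ to the expected sum in Lemma~\ref{lem:chain}. Applying that lemma for each $x$ and averaging gives $\mathrm{TV}(\PP,\mathbb Q)\le\eta$. In particular $\PP(\bot\text{ occurs})\le\eta$.

Write $X_{-G}=(X_j)_{j\notin G}$, and let $H$ denote entropy. Under $\mathbb Q$ and given $X_{-G}$, the sequence $\Pi$ carries information about $X_G$ only through $\|\bar x\|$ and the stopping time. Thus
\[
H_{\mathbb Q}(X_G\mid X_{-G},\Pi)\ge\ell\log(d^7/2)-13\log d-\log(T+1)\ge(7\ell-15)\log d.
\]
Couple $\PP$ and $\mathbb Q$ so that they disagree with probability at most $\eta$. Conditioning on whether they agree shows that the two conditional entropies differ by at most $\log2+7\eta\ell\log d$. Hence
\[
H_{\PP}(X_G\mid X_{-G},\Pi)\ge(7\ell(1-\eta)-16)\log d.
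\]

\emph{Bad contexts are rarely reached.} By the chain rule, and since conditioning reduces entropy,
\[
H_{\PP}(X\mid\Pi)\ge\sum_GH_{\PP}(X_G\mid X_{-G},\Pi)\ge(7-\epsilon_0/40)K\log d.
\]
Let $p$ be the probability of stopping at a bad context. On that event, $X$ lies in a set determined by $\Pi$ of size at most $2Kd^{(7-\epsilon_0)K}$. Therefore
\[
H_{\PP}(X\mid\Pi)\le\log2+7K\log d-p\,(\epsilon_0K\log d-\log2K).
\]
The last two displays give $p\le1/10$.

So the unstopped run locates $B$ with probability at most $p+\eta\le1/5$. Theorem~\ref{thm:decoy} applies with the directions treated as part of the algorithm's randomness. The success probability is at most $1/5+(e^{k^*/1000}+1)e^{-k^*/512}<2/3$.
\end{proof}

\section{Proof of MD-SZHT}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider a run with $\|\theta^{(0)}-\theta^*\|\le R$. Both vectors are $k^*$-sparse, so $\|\theta^{(0)}-\theta^*\|_1\le r$. Put
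\[
c_0=10^{-4},\qquad\tau=\frac{c_0\rho^-R^2}r,\qquad\mu=\frac\tau{\sqrt d\rho^+},\qquad\Upsilon=\kappa+\frac{\sigma^2}{(\rho^-R)^2}.
\]
Let $\Delta_t=\F(\theta^{(t)})-\F(\theta^*)$ and $x_t=\theta^{(0)}+\sum_vw_t(v)v$.

Each scalar $a$ is within $\tau$ of $\sqrt d\ip{\nabla f(\theta^{(t)})}u$, whose sub-Gaussian norm is at most $C\|\nabla f(\theta^{(t)})\|$. We have $\beta\in[1/2,1]$. Convexity and smoothness give $\E\|\nabla f(\theta^{(t)})\|^2\le4\rho^+\Delta_t+2\sigma^2$. Hence, given $\theta^{(t)}$ and the past,
\[
\|\E\hat g^{(t)}-\nabla\F(\theta^{(t)})\|_\infty\le2\tau,\qquad\E\|\hat g^{(t)}\|_\infty^2\le C_2\log(2n_b)\,\rho^-\Upsilon\,(\Delta_t+\rho^-R^2).
\]
Given the past, $\theta^{(t)}$ has mean $x_t$ and $\E\|\theta^{(t)}-x_t\|^2\le r^2/k'$. So
\[
\E\ip{\nabla\F(\theta^{(t)})}{\theta^{(t)}-x_t}=\E\ip{\nabla\F(\theta^{(t)})-\nabla\F(x_t)}{\theta^{(t)}-x_t}\le\rho^+r^2/k'.
\]
By convexity and $\|x_t-\theta^*\|_1\le2r$, it follows that
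\[
\E\Delta_t\le\E\ip{\hat g^{(t)}}{x_t-\theta^*}+4\tau r+\rho^+r^2/k'.
\]
The standard regret bound for exponential weights is
\[
\sum_{t\le m}\ip{\hat g^{(t)}}{x_t-\theta^*}\le\frac{\log2d}\eta+\frac{\eta r^2}2\sum_{t\le m}\|\hat g^{(t)}\|_\infty^2.
\]
Choose
\[
\eta=\frac{c_0}{C_2\log(2n_b)\,r^2\rho^-\Upsilon},\qquad m=\Big\lceil\frac{\log2d}{c_0\eta\rho^-R^2}\Big\rceil,\qquad k'=\Big\lceil\frac{2\kappa k^*}{c_0}\Big\rceil.
\]
Then $\bar\Delta=\frac1m\sum_t\E\Delta_t$ satisfies $\bar\Delta\le\frac{c_0}2\bar\Delta+6.5c_0\rho^-R^2$. So $\bar\Delta\le7c_0\rho^-R^2$.

Since $\mathcal H_{k^*}(\theta)$ is a nearest $k^*$-sparse vector to $\theta$, we have $\|\mathcal H_{k^*}(\theta)-\theta^*\|\le2\|\theta-\theta^*\|$. By strong convexity, the output has mean squared error at most $56c_0R^2$. It is therefore within $R/6$ of $\theta^*$ with probability at least $3/4$.

With $O(\log2J)$ runs, more than half of the outputs have this property, except with probability $1/(3J)$. A new center then exists, and any permitted choice is within $R/2$ of $\theta^*$. A union bound over the stages completes the proof.
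\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For (a) and (c), use full mode with $R_0=\|\theta^*\|$ and $J=2$. Since $|a|/\tau=O(\sqrt d\kappa k^*)$, each scalar takes $O(\log2\kappa d)$ bits. Each output takes $O(k^*\log2\kappa d)$ bits.

(a) Take $n_b=1$. Every $\theta^{(t)}$ is $(k'+k^*)$-sparse. The weights can be recomputed from the seed and the at most $m$ stored scalars.

(b) Take $n_b=1$. A step costs $2n$ values in full mode and $2$ values in sampling mode. Sum $m$ over the stages, noting that the terms $\sigma^2/(\rho^-R)^2$ form a geometric series, and use the cheaper mode. The lower bound is Theorem~\ref{thm:vr}, since the hypotheses give $e^{k^*/1000}\ge n\kappa k^*$.

(c) For $q=1$, use $n_b=O(d/S)$ blocks of size at most $S/2$. In each round, record one scalar and the signs of the direction on one block. For large $q$, take $n_b=1$, carry out a whole run within one round, and record only its output.
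\end{proof}

\end{document}
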